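# On the Convergence of Structure-Learning Estimation of Distribution Algorithms with Truncation Selection and Small Perturbations

Claude

*Autonomous unpublished manuscript*

## Non-Technical Abstract

An Estimation of Distribution Algorithm (EDA) repeatedly draws candidate solutions from a probability model, keeps the better ones and fits a new model to them. It is natural to expect that the model must be as complicated as the problem. We show that, for eventual convergence, this is not so. Suppose that the search space is finite, the population is infinite, and the fitted probabilities are disturbed very slightly at random. Then it is enough to connect the variables by the best-fitting tree in each generation. Whatever the problem, the best solution takes over the population, provided that it has a positive probability at the start and that ties between solutions are broken in a fixed way. With one connection fewer, the algorithm can fail. We make no claim about speed.

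## Abstract

We study EDAs with truncation selection on a finite search space with $n$ variables. In each generation a Bayesian network is chosen from a given family by maximum likelihood, and its probability tables receive a small random multiplicative perturbation. The objective function is arbitrary, with ties broken by a fixed order. We prove that, for all sufficiently small positive perturbation sizes, the infinite-population algorithm almost surely reaches the point mass at the global optimum, from every initial distribution that gives the optimum positive probability. The family may consist of all spanning trees, all chains, the $n$ stars, or all networks of in-degree at most $d$ for any $d\ge1$. With a finite population, the probability that the optimum takes over tends to one as the population grows. In contrast, every family of networks with at most $n-2$ arcs, and every fixed incomplete network, fails for some function and some positive initial distribution. In this setting, therefore, exactly $n-1$ learned dependencies are needed to guarantee global convergence on all functions. Without perturbations the algorithm can stall, but for the four families above it has no trapping region that excludes the optimum.

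**Keywords:** Estimation of Distribution Algorithms, Structure Learning, Truncation Selection, Global Convergence, Infinite Population.

## 1 Introduction

An Estimation of Distribution Algorithm (EDA) [2] produces each population by sampling a model fitted to the selected members of the previous one. Its designer must decide which dependencies among the variables the model keeps. There are three common choices:

- no dependencies, as in the Univariate Marginal Distribution Algorithm (UMDA) [3];
- a fixed graph derived from the objective function, as in the Factorized Distribution Algorithm (FDA) [4];
- a graph learned in each generation: a chain in MIMIC [5], a tree in COMIT [6], or a Bayesian network in EBNA [7] and BOA [8].

Convergence theory has mainly treated the first two choices; see the survey [14]. Zhang [9] showed that the limit model of UMDA with tournament selection can be trapped at local optima. FDA converges globally on suitable additively decomposable functions (ADFs) under Boltzmann selection [4] and proportional selection [10]. Zhang [1] proved global convergence under truncation selection for continuous ADFs with two overlapping terms. In all these positive results the model contains every interaction of the objective function. For arbitrary functions, the infinite-population result of [10] assumes that the model reproduces the parent distribution exactly.

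Other results for arbitrary functions rest on a lower bound on the probability of sampling the optimum, obtained by correcting or smoothing the estimates [11, 12]. They show that the optimum is sampled, but not that the model converges to it. Akimoto and Ollivier [13] proved that maximum likelihood updates improve a quantile of the objective, which does not identify the limit. Doerr and Krejca [15] studied the models learned by MIMIC on a particular test function.

Zhang [1] raised the question of which dependencies an EDA should use in order to locate the global optimum. He regarded it as having no definite answer for general problems, and he listed the analysis of multivariate EDAs other than FDA as open. The purpose of this paper is to show that, on finite spaces and for learned graphs, the question has a sharp answer: $n-1$ dependencies suffice for every function, and $n-2$ do not.

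The positive result (Theorem 8) concerns infinite populations, truncation selection, maximum likelihood learning and fixed tie-breaking. It requires a positive initial probability of the optimum and a small random multiplicative perturbation of the fitted tables. The perturbation may be arbitrarily small, but it cannot be omitted, because some functions have exact non-optimal equilibria. It is not a mutation operator: it keeps zero probabilities at zero, and it does not rescue models with too few arcs (Theorem 11). We also obtain consequences for the unperturbed algorithm (Corollary 9) and for large finite populations (Theorem 10).

The main difficulty arises when the population is concentrated at a non-optimal point. An improvement that requires $k$ independent rare changes then has a probability of $k$-th order, and for $k\ge2$ such improvements can die out doubly exponentially fast. We show that maximum likelihood minimizes the average of $k$ to leading order, and that the rescaled dynamics have no local maximum at which they can rest while $k\ge2$. At $k=1$, selection can amplify the improvements.

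Our use of Jensen's inequality is the expectation-maximization argument of [17, 13]. The redistribution of mass in Lemma 5 is inspired by Motzkin and Straus [18]. Using noise to leave unstable equilibria is also a classical idea [19].

## 2 Structure-Learning Estimation of Distribution Algorithms

We consider the problem

$$\max f(x),\qquad x\in D=D_1\times\cdots\times D_n, \tag{1}$$

where $n\ge2$ and each $D_i$ is a finite set with at least two elements. Ties in $f$ are broken by a fixed order on $D$. Since truncation selection uses only comparisons, we may then assume that $f$ is injective. Its maximizer is $x^*$. The point mass at $x$ is denoted by $e_x$.

By a *graph* we mean a directed acyclic graph $G$ on $\{1,\dots,n\}$, together with a fixed topological order. Let $pa(i)$ be the set of parents of $i$. A *table* $\theta$ for $G$ consists of *rows*: one probability vector $\theta_i(\cdot|u)$ on $D_i$ for each variable $i$ and each value $u$ of its parents. It defines the distribution

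$$p_{G,\theta}(y)=\prod_{i=1}^n\theta_i(y_i|y_{pa(i)}).$$

For a distribution $q$ on $D$, let

$$\ell(G,q)=\max_\theta\sum_y q(y)\log p_{G,\theta}(y).$$

By Gibbs' inequality, the maximum is attained whenever

$$\theta_i(a|u)\,q(y_{pa(i)}=u)=q(y_i=a,\ y_{pa(i)}=u)\quad\text{for all } i,a,u. \tag{2}$$

Thus $-\ell(G,q)$ is a sum of conditional entropies and is continuous in $q$.

### 2.1 The algorithm

Fix a nonempty family $\mathcal G$ of graphs, a selection ratio $\alpha\in(0,1)$, and a probability law $\mu$ on $[-\delta,\delta]$, where $0\le\delta\le1$.

**Step 0 Initialization.** Choose a distribution $p_0$ on $D$ and set $t=0$.

**Step 1 Sampling and Truncation Selection.** Draw $N$ independent points from $p_t$. Let $q_t$ be the empirical distribution of the $\lfloor\alpha N\rfloor$ best.

**Step 2 Structure Learning.** Choose $G_{t+1}\in\mathcal G$ maximizing $\ell(G,q_t)$.

**Step 3 Estimation.** Choose a table $\hat\theta$ for $G_{t+1}$ satisfying (2) with $q=q_t$.

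**Step 4 Perturbation.** Draw independent numbers $\xi_{iau}$ from $\mu$, and set $p_{t+1}=p_{G_{t+1},\hat\theta^\xi}$, where

$$\hat\theta^\xi_i(a|u)=\frac{\hat\theta_i(a|u)\exp(\xi_{iau})}{\sum_b\hat\theta_i(b|u)\exp(\xi_{ibu})}.$$

**Step 5.** Increase $t$ by one and return to Step 1.

Ties in Step 2 and undetermined rows in Step 3 may be settled by any measurable rule, even a random or history-dependent one. We require only that $\xi$ be independent of everything chosen before it. Step 4 changes each entry by a factor between $e^{-2\delta}$ and $e^{2\delta}$. For $\delta=0$ we obtain the *unperturbed* algorithm. If $\mathcal G$ consists of all spanning trees, Step 2 is the Chow–Liu algorithm [16].

### 2.2 The model of infinite population

Let $R(y)\in\{1,\dots,|D|\}$ be the rank of $y$, with $R(x^*)=|D|$. For $v\ge0$, put

$$w_v(y)=\min\{1,\max\{0,R(y)-v\}\},\qquad W_v(p)=\sum_yw_v(y)p(y).$$

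At most one point has $0<w_v(y)<1$. As a function of $v$, $W_v(p)$ is nonincreasing and 1-Lipschitz, with $W_0=1$ and $W_{|D|}=0$. The *threshold* and the *parent distribution* of $p$ are

$$\beta(p)=\max\{v:W_v(p)\ge\alpha\},\qquad p^s=\frac{w_{\beta(p)}\,p}{\alpha}. \tag{3}$$

Thus $p^s$ consists of exactly the best fraction $\alpha$ of $p$. Every $v$ with $W_v(p)=\alpha$ gives the same product $w_vp$. By compactness, $p^s$ is therefore jointly continuous in $p$ and $\alpha$.

The *infinite-population algorithm* is obtained by replacing Step 1 with $q_t=p_t^s$.

### 2.3 Linking families

We call $\mathcal G$ *linking* if it has the following property.

> Let $G\in\mathcal G$ and $L\subseteq\{1,\dots,n\}$. Suppose that $j\in L$ has no parent in $L$ and is not the first element of $L$ in the order of $G$. Then some $H\in\mathcal G$ contains all arcs of $G$ with both ends in $L$, and also an arc $i\to j$ from some $i\in L$ that precedes $j$ in the order of $G$.

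The following families are linking.

- *All spanning trees*, directed away from a root, and *all graphs of in-degree at most $d$*, where $d\ge1$. Replace the parents of $j$ by the first element of $L$.
- *All chains through the $n$ variables.* Move the variables outside $L$ to the end of the chain, keeping the order of the others.
- *The $n$ stars*, directed away from their centres. The hypothesis forces the centre of $G$ to lie outside $L$. Take the star centred at the first element of $L$.

## 3 Theoretical Analysis of the Convergence

In Sections 3.1–3.3 we assume that

**(A1)** $\mathcal G$ is linking;

**(A2)** $p_0(x^*)>0$; and

**(A3)** the support of $\mu$ is $[-\delta,\delta]$, with $0<\delta\le1$.

For example, $\xi_{iau}$ may be uniform on $[-\delta,\delta]$ with an arbitrarily small positive probability, and zero otherwise. Selection, estimation and perturbation all preserve positivity at $x^*$, so $p_t(x^*)>0$ for all $t$ in the infinite-population algorithm.

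A *step* of that algorithm starts from $p=p_{G,\theta}$, with $G\in\mathcal G$ and $p(x^*)>0$. It produces a graph $G'$, an estimate $\hat\theta$, and $p'=p_{G',\hat\theta^\xi}$. The probabilities in our lemmas refer to $\xi$ alone, and the bounds hold for every admissible choice of $G'$ and $\hat\theta$. There are finitely many rankings of $D$ and finitely many families, so all constants can be taken independent of $f$ and $\mathcal G$.

The *face* of a point $z$ in a product of simplices is the set of points that vanish in every coordinate in which $z$ vanishes. By (A3), the possible tables $\hat\theta^\xi$ cover a neighbourhood of $\hat\theta$ in its face. A function is *multi-affine* if it is affine in each simplex separately.

**Lemma 1** *If a multi-affine function has a local maximum at $z$ relative to the face of $z$, then it is constant on that face.*

**Proof:** The point $z$ lies in the relative interior of its face. An affine function with an interior local maximum is constant. Hence a small change in the first factor gives another local maximum with the same value. Repeating this for each factor shows that the function is constant near $z$ in the face. Being a polynomial, it is constant on the face. ∎

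We first study populations that are not close to a point mass, and then populations that are.

### 3.1 The case of a dispersed population

**Lemma 2** *For every $a>0$ there are $\eta,\pi>0$, depending on $a$ and $\mu$, with the following property. If $\max_yp(y)\le1-a$, then $\beta(p')\ge\beta(p)+\eta$ with probability at least $\pi$.*

**Proof:** Otherwise there is a sequence of steps, indexed by $h$, violating the statement with $\eta=\pi=1/h$. Pass to a subsequence on which $G,G'$ are fixed, $\theta_h\to\theta$, $\hat\theta_h\to\hat\theta$ and $\beta(p_h)\to v$. Put $p=p_{G,\theta}$, $\hat p=p_{G',\hat\theta}$ and $q=w_vp/\alpha$.

By continuity, $q$ is a distribution, $\hat\theta$ satisfies (2), and $\ell(G',q)\ge\ell(G,q)$. Jensen's inequality gives

$$\log\frac{W_v(\hat p)}{\alpha}\ \ge\sum_{q(y)>0}q(y)\log\frac{\hat p(y)}{p(y)}\ \ge\ \ell(G',q)-\ell(G,q)\ \ge\ 0.$$

Suppose that $W_v(p_{G',\hat\theta^\xi})\le\alpha$ for all admissible $\xi$. Then, by Lemma 1, $W_v$ equals $\alpha$ on the whole face of $\hat\theta$. If $q(y)>0$, this face contains a table representing $e_y$, so $w_v(y)=\alpha$. Only one point can have this property. Hence $q=e_y$, and $p(y)=\alpha q(y)/w_v(y)=1$. This contradicts $\max_y p(y)\le1-a$.

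Thus $W_v(p_{G',\hat\theta^{\xi_0}})>\alpha+2\eta$ for some admissible $\xi_0$ and some $\eta>0$. For all large $h$ and all $\xi$ in a fixed neighbourhood of $\xi_0$, we have $W_{\beta(p_h)}(p_h')\ge\alpha+\eta$. The Lipschitz property gives $\beta(p'_h)\ge\beta(p_h)+\eta$. This neighbourhood has positive probability by (A3), contradicting the choice of the sequence. ∎

### 3.2 The case of a concentrated population

Fix a point $x\ne x^*$, and rename the values of the variables so that $x=0=(0,\dots,0)$. Let $U=\{y:f(y)>f(0)\}$. If $p(0)>\max\{\alpha,1-\alpha\}$, then (3) becomes

$$p^s=(1-\varepsilon)e_0+\varepsilon\nu,\qquad \beta(p)=R(0)-\alpha+\frac{p(U)-\alpha(1-p(0))}{p(0)}, \tag{4}$$

where $\varepsilon=p(U)/\alpha$ and $\nu=p(\cdot\,|U)$.

**Rescaled tables.** Call $i$ a *source* of $y$ in $G$ if $y_i\ne0$ and $y_{pa(i)}=0$. The second condition is vacuous if $i$ has no parent. Let $k_G(y)$ be the number of sources. For $y\ne0$ we have $1\le k_G(y)\le n$. Define

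$$\Lambda=\sum_i\sum_{a\ne0}\theta_i(a|0),\qquad \lambda_{ia}=\frac{\theta_i(a|0)}{\Lambda}\quad(a\ne0).$$

Here $\Lambda>0$, because $p(x^*)>0$. The *rescaled table* $z$ consists of the probability vector $\lambda$ and all rows $\theta_i(\cdot|u)$ with $u\ne0$. It ranges over a compact product of simplices $Z_G$. For $y\neq0$, put

$$m_{G,z}(y)=\prod_{i\text{ a source of }y}\lambda_{iy_i}\ \prod_{i:\,y_{pa(i)}\ne0}\theta_i(y_i|y_{pa(i)}).$$

The remaining variables contribute factors $\theta_i(0|0)$ to $p(y)$. Therefore

$$\Lambda/n\le1-p(0)\le\Lambda,\qquad (1-\Lambda)\Lambda^{k_G(y)}m_{G,z}(y)\le p(y)\le\Lambda^{k_G(y)}m_{G,z}(y). \tag{5}$$

In particular, $\varepsilon\le\Lambda/\alpha$. The improvements of order $k$ have total weight

$$F_{G,k}(z)=\sum_{y\in U,\ k_G(y)=k}m_{G,z}(y)\ \le\ |D|.$$

If this is positive, let $\nu_{G,k,z}$ be the distribution $m_{G,z}/F_{G,k}(z)$ on $\{y\in U:k_G(y)=k\}$.

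**The likelihood.** For a graph $H$ and a distribution $\nu$ on $U$, put

$$\sigma_{ia}=\nu(y_i=a,\ y_{pa(i)}=0)\quad(a\ne0),\qquad \kappa_H(\nu)=\sum_{i,a}\sigma_{ia}=\sum_y\nu(y)k_H(y),$$

$$\Psi_H(\nu)=\max_{z\in Z_H}\sum_y\nu(y)\log m_{H,z}(y).$$

Call $z$ a *fit* of $\nu$ if $\lambda_{ia}=\sigma_{ia}/\kappa_H(\nu)$ and the rows with $u\ne0$ satisfy (2) with $q=\nu$. By Gibbs' inequality, every fit attains the maximum. Substituting a fit shows that $\Psi_H$ is continuous, and hence bounded.

For $p^s$ as in (4), the event $y_{pa(i)}=0$ has probability $c_i\in[1-\varepsilon,1]$. With $\sigma_i=\sum_a\sigma_{ia}$, the corresponding row contributes

$$\sum_{a\ne0}\varepsilon\sigma_{ia}\log\frac{\varepsilon\sigma_{ia}}{c_i}+(c_i-\varepsilon\sigma_i)\log\Big(1-\frac{\varepsilon\sigma_i}{c_i}\Big)
=\varepsilon\Big[\sigma_i\log\varepsilon+\sum_{a\neq 0}\sigma_{ia}\log\sigma_{ia}-\sigma_i+O(\varepsilon)\Big]$$

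to $\ell(H,p^s)$. A row with $u\ne0$ contributes $\varepsilon$ times its contribution to $\Psi_H(\nu)$. Summing, and writing $\kappa_H=\kappa_H(\nu)$, we obtain uniformly in $\nu$

$$\frac{\ell(H,p^s)}{\varepsilon}=-\kappa_H\log\frac1\varepsilon+\kappa_H\log\kappa_H-\kappa_H+\Psi_H(\nu)+O(\varepsilon). \tag{6}$$

To leading order, Step 2 therefore minimizes the mean number of sources.

**The next model.** Let $(\hat\Lambda,\hat z)$ and $(\Lambda',z')$ be the quantities belonging to $\hat\theta$ and $\hat\theta^\xi$. Assume $\varepsilon\le1/2$. Since $\hat\theta_i(a|0)=\varepsilon\sigma_{ia}/c_i$, we have $\varepsilon\le\hat\Lambda\le2n\varepsilon$, and $\hat z$ is within $O(\varepsilon)$ of a fit of $\nu$ in $G'$. For $y\in U$, each factor of $m_{G',\hat z}(y)$ is at least $\nu(y)/(2n)$. The perturbation changes each coordinate of $\hat z$ by a factor between $e^{-4\delta}$ and $e^{4\delta}$. Hence

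$$e^{-2\delta}\varepsilon\le\Lambda'\le2ne^2\varepsilon,\qquad m_{G',z'}(y)\ge e^{-4n\delta}m_{G',\hat z}(y)\ge c_0\,\nu(y)^n, \tag{7}$$

where $c_0=(2ne^4)^{-n}$. In particular, $\Lambda'\le C\Lambda$ with $C=2ne^2/\alpha$.

Finally, uniformly in $\xi$,

$$z'=T_\xi\hat z+O(\varepsilon). \tag{8}$$

Here $T_\xi$ acts on the rows with $u\ne0$ as in Step 4, multiplies each $\lambda_{ia}$ by $\exp(\xi_{ia0}-\xi_{i00})$, and normalizes $\lambda$. The map $(\xi,z)\mapsto T_\xi z$ is continuous, and the points $T_\xi z$ cover a neighbourhood of $z$ in its face.

**Lemma 3** *There is $b>0$ such that the following holds for all sufficiently small $\Lambda$. Let $1\le k\le n$, and suppose that $k=n$ or $p(U)\ge\Lambda^{k+1/2}$. Then, for every $\xi$, we have $F_{G',j}(z')\ge b$ for some $j\le k$.*

**Proof:** By (5), $\nu(k_G>k)\le|D|\Lambda^{1/2}$. Comparing $G'$ with $G$ in (6) gives, for small $\Lambda$,

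$$\kappa_{G'}(\nu)\le\kappa_G(\nu)+O\big(1/\log(1/\varepsilon)\big)\le k+\tfrac12.$$

On the other hand, $\kappa_{G'}(\nu)\ge k+1-k\,\nu(k_{G'}\le k)$. So $\nu(k_{G'}\le k)\ge1/(2n)$, and some $y\in U$ with $k_{G'}(y)\le k$ has $\nu(y)\ge1/(2n|D|)$. By (7), we can take $b=c_0(2n|D|)^{-n}$. ∎

The next lemma shows that, in the limit $\Lambda\to0$, estimation does not decrease the weight of order $k$, unless lower orders appear.

**Lemma 4** *Consider a sequence of steps with the same $x,G,G'$, such that $\Lambda_h\to0$, $z_h\to z$, $\hat z_h\to\hat z$ and $\nu_h\to\nu$. Suppose that*

$$F:=F_{G,k}(z)>0\qquad\text{and}\qquad\nu_h(k_{G'}<k)\log(1/\varepsilon_h)\to0.$$

*Then:*

*(a) $\kappa_H(\nu)\ge k$ for all $H\in\mathcal G$;*

*(b) $F_{G',k}(\hat z)\ge F$;*

*(c) if equality holds in (b), then $\nu=\nu_{G',k,\hat z}$, and $z$ is a critical point of the restriction of $F_{G,k}$ to the relative interior of the face of $z$.*

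**Proof:** Let $\Gamma_h=\log(1/\varepsilon_h)$, so $\Gamma_h\to\infty$. By (5), $p_h(U)\ge F\Lambda_h^k/2$ for large $h$. Hence $\Gamma_h=O(\log(1/\Lambda_h))$ and $\nu_h(k_G>k)=O(\Lambda_h)$. Together with the hypothesis, this gives

$$\kappa_G(\nu_h)\le k+o(1/\Gamma_h),\qquad\kappa_{G'}(\nu_h)\ge k-o(1/\Gamma_h), \tag{9}$$

and $k_G\le k\le k_{G'}$ on the support of $\nu$.

Compare $G'$ with any $H\in\mathcal G$ in (6), divide by $\Gamma_h$ and let $h\to\infty$. We obtain $\kappa_H(\nu)\ge\kappa_{G'}(\nu)\ge k$, which is (a). Taking $H=G$ shows that $k_G=k_{G'}=k$ on the support of $\nu$. Thus $\nu_h(k_G=k)\to1$, and (5) yields $\nu=\nu_{G,k,z}$.

Now compare $G'$ with $G$ in (6) without dividing. By (9), we obtain $\Psi_{G'}(\nu)\ge\Psi_G(\nu)$. The limit $\hat z$ is a fit of $\nu$ in $G'$, so

$$\sum\nu\log m_{G',\hat z}=\Psi_{G'}(\nu)\ge\Psi_G(\nu)\ge\sum\nu\log m_{G,z}, \tag{10}$$

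where the sums run over the support of $\nu$. Consequently,

$$\log F_{G',k}(\hat z)\ \ge\ \sum\nu\log\frac{m_{G',\hat z}}{\nu}\ \ge\ \sum\nu\log\frac{m_{G,z}}{\nu}\ =\ \log F.$$

The gap in the first inequality is the relative entropy of $\nu$ with respect to $\nu_{G',k,\hat z}$. This proves (b) and the first part of (c).

Equality in (b) also forces equality throughout (10). Then $z$ maximizes $\zeta\mapsto\sum\nu\log m_{G,\zeta}$. The terms of $F_{G,k}$ outside the support of $\nu$ vanish identically on the face of $z$. Differentiating along this face at $z$ therefore gives

$$0=\sum\nu\,\frac{dm_{G,z}}{m_{G,z}}=\frac{dF_{G,k}}{F}.$$

This completes the proof. ∎

The following lemma is the only place where (A1) is used directly. It says that at a local maximum of order $k\ge2$, the family contains a graph with fewer sources on average.

**Lemma 5** *Let $G\in\mathcal G$ and $k\ge2$. Suppose that $F_{G,k}(z)>0$ and that $z$ is a local maximum of $F_{G,k}$ relative to its face. Then $\kappa_H(\nu_{G,k,z})<k$ for some $H\in\mathcal G$.*

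**Proof:** Number the variables in the order of $G$, and let $S$ be the support of $\nu_{G,k,z}$. On the face of $z$, only points of $S$ contribute to $F_{G,k}$. Let $j$ be the smallest variable that is the second source of some point of $S$. Then every point of $S$ has at most one source before $j$. Call $(y_1,\dots,y_{j-1})$ the *prefix* of $y$.

Let $\omega$ consist of the block $(\lambda_{ia})_{i<j}$ and the rows in $z$ of the variables $i<j$. Keep the sum of this block at its value in $z$, which is positive. Then $\omega$ ranges over a product of simplices. Let $\omega_0$ be its value in $z$, and let $\Omega$ be the face of $\omega_0$. With all other coordinates fixed, write

$$F_{G,k}=A(\omega)+A_0+B(\omega),\qquad\omega\in\Omega.$$

Here $A$, $A_0$ and $B$ collect the points of $S$ for which $j$ is, respectively, the second source, the first source, and not a source. The points counted in $A_0$ have zero prefix, so $A_0$ does not depend on $\omega$. The functions $A$ and $B$ are multi-affine, because no point of $S$ has two sources before $j$.

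**Claim 1** $A$ is a positive constant on $\Omega$.

By Lemma 1, $A+A_0+B$ is constant on $\Omega$. Hence every $\omega\in\Omega$ near $\omega_0$ also gives a local maximum of $F_{G,k}$ on the face of $z$. Put $\lambda_j=\sum_a\lambda_{ja}$. Multiply all $\lambda_{ja}$ by $c>0$ and normalize $\lambda$. This stays in the face and changes $F_{G,k}$ to

$$\frac{c\,(A(\omega)+A_0)+B(\omega)}{(1+(c-1)\lambda_j)^k}.$$

The derivative at $c=1$ must vanish, so

$$A(\omega)+A_0=k\lambda_jF_{G,k}(z).$$

Thus the polynomial $A$ is constant near $\omega_0$ in $\Omega$, and hence on $\Omega$. By the choice of $j$, $A(\omega_0)>0$.

**Claim 2** Every nonzero prefix of a point of $S$ is also the prefix of a point of $S$ that has $j$ as a source.

Let $y\in S$ have a nonzero prefix, and let $i$ be its unique source before $j$. Choose $\omega$ as follows. Put the whole mass of the $\lambda$-block on $(i,y_i)$, and set $\theta_l(y_l|y_{pa(l)})=1$ for every $l<j$ with $y_{pa(l)}\ne0$. Leave the other rows unchanged. Since $m_{G,z}(y)>0$, we have $\omega\in\Omega$.

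By Claim 1, some $y'\in S$ with second source $j$ has positive weight at $\omega$. Its unique source before $j$ must be $i$, with $y'_i=y_i$. We show by induction that $y'_l=y_l$ for all other $l<j$. The parents of $l$ have the same values in both points. If these values are all zero, then $y'_l=y_l=0$, because $l$ is a source of neither point. Otherwise the chosen row forces $y'_l=y_l$. This proves Claim 2.

Now let $L$ be the set of variables that are nonzero at some point of $S$. Then $j\in L$, and $j$ is not the first element of $L$. By Claim 2, no parent of $j$ belongs to $L$. Let $H$ and the arc $i\to j$ be given by (A1).

Take $y\in S$. A nonzero variable of $y$ that is not a source in $G$ has a nonzero parent. The arc from that parent lies within $L$, so it belongs to $H$. Hence every source of $y$ in $H$ is a source in $G$, and $k_H(y)\le k$.

Since $i\in L$ and $i<j$, Claim 2 gives a point $y'\in S$ with $y'_i\ne0$ for which $j$ is a source in $G$. In $H$, the variable $j$ is not a source of $y'$. Thus $k_H(y')<k$, and the lemma follows. ∎

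We next find a region in which the better points grow, whatever the perturbations are.

**Lemma 6** *There are $\rho\in(\alpha,1)$, $\delta_0\in(0,1]$ and $\gamma>1$, depending only on $D$ and $\alpha$, with the following property. If $\delta\le\delta_0$, $\Lambda$ is sufficiently small and $F_{G,1}(z)\ge\rho$, then for every $\xi$*

$$F_{G',1}(z')\ge\rho\qquad\text{and}\qquad\Lambda'\ge\gamma\Lambda.$$

**Proof:** As $f$, $x$ and $G$ vary, only finitely many polynomials $F_{G,1}$ occur. By Sard's theorem, the critical values of their restrictions to the relative interiors of faces form a set of measure zero. Choose $\rho\in(\alpha,1)$ outside this set.

We claim that there is $\eta>0$ such that $F_{G,1}(z)\ge\rho$ implies $F_{G',1}(\hat z)\ge\rho+\eta$ for small $\Lambda$. Otherwise there is a convergent sequence of steps with $\Lambda_h\to0$ whose limits satisfy

$$F_{G',1}(\hat z)\le\rho\le F_{G,1}(z).$$

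Lemma 4 applies with $k=1$, since $\nu_h(k_{G'}<1)=0$. By (b), both values equal $\rho$. By (c), $\rho$ is a critical value, which is a contradiction.

The claim does not involve $\delta$. Choose $\delta_0$ so that $e^{-4n\delta_0}(\rho+\eta)\ge\rho$ and $e^{-2\delta_0}\rho>\alpha$. The first conclusion follows from (7). By (5) and (7),

$$\Lambda'\ge e^{-2\delta_0}(1-\Lambda)\frac{\rho}{\alpha}\,\Lambda,$$

which gives the second. ∎

**Lemma 7** *Let $b$ and $\rho$ be as above. There are $\eta,\pi,\Lambda_0>0$, depending on $\mu$, with the following property. Suppose that $\Lambda\le\Lambda_0$ and $F_{G,k}(z)\ge b$. If $k=1$, suppose also that $F_{G,1}(z)\le\rho$. Then, with probability at least $\pi$, at least one of the following holds:*

*(i) $F_{G',k}(z')\ge F_{G,k}(z)+\eta$;*

*(ii) $k\ge2$ and $p'(U)\ge(\Lambda')^{k-1/2}$.*

**Proof:** Otherwise take a sequence of steps violating the statement with $\eta=\pi=\Lambda_0=1/h$. We may assume that $x,G,G',k$ are fixed and that $z_h,\hat z_h,\nu_h$ converge to $z,\hat z,\nu$. Put

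$$F=F_{G,k}(z)\ge b,\qquad\Gamma_h=\log(1/\varepsilon_h),\qquad\tau_h=\nu_h(k_{G'}<k).$$

Suppose first that $\tau_h\ge\Gamma_h^{-2}$ for infinitely many $h$. Then $k\ge2$. For these $h$ and every $\xi$, (5) and (7) give

$$p'_h(U)\ge(1-\Lambda'_h)(\Lambda'_h)^{k-1}c_0\big(|D|\Gamma_h^2\big)^{-n}.$$

Since $\Lambda'_h=O(e^{-\Gamma_h})$, event (ii) is certain for all large such $h$. This contradicts the choice of the sequence.

Hence $\tau_h\Gamma_h\to0$, and Lemma 4 applies. We claim that

$$F_{G',k}(T_{\xi_0}\hat z)>F\quad\text{for some admissible }\xi_0. \tag{11}$$

If not, equality holds in Lemma 4(b), and $\hat z$ is a local maximum of $F_{G',k}$ relative to its face. By Lemma 4(c), $\nu=\nu_{G',k,\hat z}$.

If $k\ge2$, Lemma 5 gives $H\in\mathcal G$ with $\kappa_H(\nu)<k$, contrary to Lemma 4(a). If $k=1$, the function $F_{G',1}$ is multi-affine, so it equals $F$ on the face of $\hat z$ by Lemma 1. At a vertex of this face every term is 0 or 1. Thus $F$ is an integer, contrary to $0<F\le\rho<1$. This proves (11).

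By (8) and continuity, (i) holds with a fixed positive $\eta$ for all large $h$ and all $\xi$ in a fixed neighbourhood of $\xi_0$. This neighbourhood has positive probability, which again contradicts the choice of the sequence. ∎

### 3.3 Global convergence

**Theorem 8** *For every $D$ and $\alpha\in(0,1)$ there is $\delta_0>0$ with the following property. Assume (A1)–(A3) with $\delta\le\delta_0$. Then, for every objective function with ties broken by a fixed order, the infinite-population algorithm almost surely satisfies*

$$p_t=e_{x^*}\quad\text{for all sufficiently large }t.$$

**Proof:** Take $\rho,\delta_0$ from Lemma 6 and $\eta,\pi$ from Lemma 7. Choose $\Lambda_1>0$ so small that (4), (7) and Lemmas 3, 6 and 7 apply whenever $\Lambda\le C\Lambda_1$, and that

$$(1-C\Lambda_1)\rho-\alpha\ge(\rho-\alpha)/2.$$

Put $M=n(2+\lceil|D|/\eta\rceil)$ and $\eta_1=(\rho-\alpha)\Lambda_1/4$. Choose $a>0$ with

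$$a<\min\{\alpha,1-\alpha\},\qquad na\le C^{-M}\Lambda_1,\qquad \frac a{1-a}\le\eta_1.$$

**Claim** Suppose that $t\ge1$ and $p_t(x)>1-a$ for some $x\ne x^*$. Then, with conditional probability at least $\pi^M$, some later threshold is at least $\beta(p_t)+\eta_1$.

Use the notation of Section 3.2 with $x=0$. By (4),

$$\beta(p_t)\le R(0)-\alpha+\eta_1.$$

By (5), $\Lambda\le C^{-M}\Lambda_1$ at time $t$. Therefore $\Lambda\le\Lambda_1$ during the next $M$ steps.

After one step, Lemma 3 gives an order $k\le n$ with $F_{G,k}(z)\ge b$. We then apply Lemma 7 repeatedly, until $k=1$ and $F_{G,1}(z)\ge\rho$. Since $F_{G,k}\le|D|$, event (i) can occur at most $|D|/\eta$ times in succession at a given order. After event (ii), Lemma 3 applies with $k-1$, and one further step gives a smaller order whose weight is at least $b$. Hence, with probability at least $\pi^M$, we reach $F_{G,1}(z)\ge\rho$ within $M$ steps.

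From then on, Lemma 6 preserves this inequality and increases $\Lambda$ geometrically. We therefore reach a generation with $\Lambda_1\le\Lambda\le C\Lambda_1$ and $F_{G,1}(z)\ge\rho$. There, (4) and (5) give

$$\beta(p)\ge R(0)-\alpha+\big((1-\Lambda)\rho-\alpha\big)\Lambda\ge R(0)-\alpha+2\eta_1.$$

This proves the claim.

If $p_t(x^*)\ge\alpha$, then $p^s_t=e_{x^*}$, and every later distribution is $e_{x^*}$. Let $E$ be the event that this happens for some $t$. At any time $t\ge1$ with $p_t(x^*)<\alpha$, either the claim or Lemma 2 applies. Hence there are constants $\eta_0,\pi_0>0$ such that, from any such state and after any history, the threshold later rises by at least $\eta_0$ with probability at least $\pi_0$.

Apply this again at the first time at which the rise has occurred, and so on. The threshold lies in $[0,|D|]$, so $K=\lfloor|D|/\eta_0\rfloor+1$ successive rises are impossible. It follows that

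$$\Pr(E\mid\text{history up to time }t)\ge\pi_0^K\qquad\text{for all }t\ge1.$$

By Lévy's zero–one law, the left side converges almost surely to the indicator of $E$. Therefore $\Pr(E)=1$. ∎

**Remark.** The proof compares $G'$ only with the previous graph $G$ and with the graphs that the linking property supplies for $G'$. For networks of bounded in-degree, exact maximization in Step 2 is therefore unnecessary. It suffices to hill-climb from the previous graph until the likelihood cannot be increased by replacing the parent set of one variable with a single variable.

The theorem has a consequence for the unperturbed algorithm. Call a nonempty compact set $\mathcal K$ of distributions a *trapping region* if every possible unperturbed infinite-population successor of a member of $\mathcal K$ lies in the interior of $\mathcal K$. The interior is taken in the simplex of all distributions on $D$.

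**Corollary 9** *If $\mathcal G$ is linking, every trapping region contains $e_{x^*}$.*

**Proof:** The successor relation is closed, so the successors of $\mathcal K$ form a compact subset of its interior. For small $\delta$, the perturbed algorithm therefore never leaves $\mathcal K$. Since $\mathcal K$ has interior points, it contains some $p_0$ with $p_0(x^*)>0$. Apply Theorem 8 with $\mu$ uniform on $[-\delta,\delta]$. ∎

A large finite population contains the optimum from the start with high probability. The next theorem shows that the optimum also takes over.

**Theorem 10** *Fix $f,\alpha,\mathcal G,\mu$ and $p_0$ as in Theorem 8. For the algorithm of Section 2.1 with population size $N$,*

$$\Pr(p_T=e_{x^*})\to1\qquad\text{as }\min\{N,T\}\to\infty.$$

**Proof:** Suppose that the probability stays below $1-\eta$, for some $\eta>0$, along a sequence with $N_h,T_h\to\infty$. In each generation, draw a perturbation for every table entry of every graph in $\mathcal G$, and use the relevant ones. A run is then a sequence $(p_t,q_t,G_{t+1},\hat\theta_{t+1},\xi_{t+1})_{t\ge0}$ in a compact metrizable space. Pass to a subsequence that converges in law.

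By Chebyshev's inequality, the empirical distribution of the sample differs from $p_t$ by $o(1)$ in probability, uniformly in $p_t$. By the joint continuity of (3), $q_t-p_t^s\to0$ in probability. The relations in Steps 2–4 are closed. Independence of $\xi_{t+1}$ from the preceding variables is preserved under convergence in law. The limit is therefore a run of the infinite-population algorithm.

By Theorem 8, there is $t$ such that the open event $\{p_t(x^*)>(1+\alpha)/2\}$ has probability greater than $1-\eta/2$ in the limit. The same then holds for all large $h$. On this event, with probability tending to one, the sample contains at least $\alpha N_h$ copies of $x^*$. In that case all distributions from time $t+1$ on equal $e_{x^*}$. Since $T_h>t$ for large $h$, we have a contradiction. ∎

### 3.4 The case of too few dependencies

We return to infinite populations and drop (A1) and (A3). Formulas (4)–(7) do not use these assumptions.

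**Theorem 11** *Suppose that every graph in $\mathcal G$ has at most $n-2$ arcs, or that $\mathcal G$ consists of one graph in which some two variables are not adjacent. Then there are an injective $f$, a point $x\ne x^*$ and $a>0$ such that $p_t\to e_x$ whenever $p_0(x)>1-a$. This holds for every sequence of perturbations bounded by 1, including zero.*

**Proof:** Let $x=0$ be the second best point, so that $U=\{x^*\}$. In the first case, let $x^*$ be nonzero in every variable. Every graph in $\mathcal G$ has at least two variables without parents. In the second case, let $x^*$ be nonzero exactly in the two nonadjacent variables. In both cases, $k_G(x^*)\ge2$ for all $G\in\mathcal G$.

If $p_t(0)$ is close to one, (5) and (7) give

$$1-p_{t+1}(0)\le2ne^2\varepsilon_t,\qquad\varepsilon_{t+1}\le(2ne^2\varepsilon_t)^2/\alpha.$$

These bounds are trivial if $\varepsilon_t=0$. For small $a$, induction shows that $p_t(0)$ stays close to one and that $\varepsilon_{t+1}\le\varepsilon_t/2$. Hence $p_t\to e_0$. ∎

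Trees, chains and stars have $n-1$ arcs. By Theorems 8 and 11, this is the least number of arcs per graph with which a family can guarantee convergence for all functions and all positive initial distributions. A fixed graph needs all $n(n-1)/2$ arcs.

Three examples with binary variables show that the other ingredients of Theorem 8 also matter.

**Example 1 (no perturbation).** Let $n\ge3$ and $\alpha=1/2$, and let every string of even parity be better than every string of odd parity. If $p_0$ is uniform, all pair marginals of $p_0^s$ are uniform. The unperturbed algorithm with tree models stays at $p_0$ forever.

**Example 2 (a larger family can fail).** Divide eight variables into four pairs. Let $G_0$ have one arc inside each pair, and let $\mathcal G$ consist of $G_0$ and the eight stars. Let the points better than $0$ be the six strings that are 1 on exactly two pairs and 0 elsewhere.

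Suppose that $\nu$ gives the string on pairs $a,b$ a weight proportional to $o_ao_b$, where $\max o/\min o\le1.1$. Then $\nu(y_i=1)\le1.21/2.21<0.55$ for every $i$. The star centred at $i$ has $\kappa=4-3\nu(y_i=1)>2.35$, whereas $\kappa_{G_0}=2$. By (6), $G_0$ is chosen when $\varepsilon$ is small.

In the new model the pairs are independent, and the two variables of each pair agree. Before perturbation, pair $a$ equals 1 with a probability $u_a\le\varepsilon$ proportional to $o_a\sum_{b\ne a}o_b$. If $o_a\ge o_b$ and $c,d$ are the other two pairs, then

$$1\le\frac{u_a}{u_b}=1+\Big(\frac{o_a}{o_b}-1\Big)\frac{o_c+o_d}{o_a+o_c+o_d}\le1.07.$$

The next $\nu$ has the same form, with $o_a$ replaced by the perturbed odds of pair $a$. Their ratios are at most $1.07e^{4\delta}/(1-\varepsilon)\le1.1$ for small $\delta$ and $\varepsilon$. The next $\varepsilon$ is $O(\varepsilon^2)$. So a positive $p_0$ that is close to $e_0$ and constant on $U$ leads to $p_t\to e_0$. The stars alone guarantee global convergence, but adding one graph destroys the guarantee.

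**Example 3 (proportional selection).** Let $n=3$, use tree models with $e^{6\delta}\le2$, and replace (3) by $q\propto fp$. Put $c=1/48$, $f(000)=1$ and $f(111)=2$. Give the strings with a single 1 distinct values in $[c,2c]$, and those with two 1s distinct values in $[c^2,2c^2]$.

Suppose that $u_i=q(y_i=1)\le c^2$ and $q(y_i=y_j=1)\le c^2u_i$ for all $i\ne j$. A tree on three variables is a path, whose ends are independent given its middle. In the fitted model, among the strings with $y_i=1$,

- the string $111$ has probability at most $c^4u_i$;
- each string with two 1s has probability at most $2c^2u_i$;
- the remaining string has probability between $u_i/2$ and $u_i$.

Also, $000$ has probability at least $1/2$. The perturbation changes these probabilities by a factor of at most 2. The next parent distribution $q'$ therefore satisfies

$$q'(y_j=1\,|\,y_i=1)\le\frac{12c^4}{c/4}=c^2,\qquad q'(y_i=1)\le4(4c+20c^4)u_i\le u_i/2.$$

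The supposition thus persists, and $p_t\to e_{000}$. It holds initially if the bits of $p_0$ are independent and equal 1 with the same sufficiently small positive probability. Theorem 8 is therefore false for proportional selection.

## 4 Conclusion

The convergence results for FDA in [1, 4, 10] require the model to contain the interactions of the objective function. We have shown that this requirement disappears on finite spaces when the graph is learned by maximum likelihood from a linking family. With an infinite population, truncation selection, fixed tie-breaking and small random perturbations, $n-1$ dependencies give global convergence for every function from every positive initial distribution. No smaller number does.

These results concern convergence and not efficiency. They give no explicit bound on $\delta_0$, the population size or the number of generations, and needle-in-a-haystack functions rule out a polynomial number of evaluations in general. They do not cover continuous spaces, smoothing of the statistics across generations, or the greedy chain construction of the original MIMIC. It remains open whether the unperturbed algorithm with a linking family converges globally from almost every initial distribution.
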